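\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eop}{{\hfill $\blacksquare$}}

\title{\Large \bf The exact trade-off between safety, performance and time\\ for learning in submodular games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study learning in $n$-agent games with a non-decreasing submodular objective and marginal contribution utilities, under a hard safety constraint: the initial profile meets a given floor on the objective, and so must every profile played afterwards. The algorithm may use memory and a coordinator, and may tell agents to idle. It moves one agent at a time, and observes only the exact utilities of deviations from the profile being played. Best response is safe but guarantees only half of the optimum. We determine how much more is possible. For fixed $w<\frac12$ and $\epsilon>0$, if the floor is at most $w$ times the optimum, a deterministic safe algorithm reaches the fraction
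$$1-(1-w)\,e^{-(1-2w)/(1-w)}-\epsilon$$
of the optimum in polynomially many steps. Exceeding this curve by a constant requires exponentially many steps in the worst case, even with randomization. More generally, we find the exact worst-case guarantee with $m^{\rho n}$ times polynomially many steps, where $m$ bounds the number of actions per agent and $\rho\in[0,1)$. For weighted coverage objectives the trade-off disappears: for every fixed $w<\frac12$, the fraction $1-\frac1e-\epsilon$ is safely reachable in polynomial time.
\end{abstract}

\section{INTRODUCTION}

Sensor coverage, task assignment and many other coordination problems ask a team of agents to maximize a submodular objective. A standard game theoretic solution pays each agent its marginal contribution and lets the agents revise their actions one at a time. Every Nash equilibrium (NE) of this game attains half of the optimum, and the bound is tight (see \cite{vetta}). Best response has a further virtue for a team that learns while in operation: the objective never decreases. Log-linear learning (see \cite{logit}) favours the optimum in the long run, but it also visits the worst profiles.

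Seaton and Brown \cite{seaton} show that equilibria near the bound $\frac12$ are fragile. Singh and Brown \cite{abra} exploit this with the Approximate Best Response Algorithm (ABRA), in which an agent may choose any action within $\beta$ of its best utility. For two agents and optimum $1$, they prove that absorbing states have value above $\frac12+\beta$, while recurrent states have value at least $\frac12-\frac{3\beta}{2}$. They leave $n$ agents to future work. Their companion paper \cite{tnbr} bounds the recurrent classes of a family of truncated noisy best-response algorithms, and describes a waterbed effect between safety and performance. These results concern the limiting behaviour of particular dynamics, and they raise a general question. \emph{How low must a team be prepared to go, and for how long must it search, in order to finish above the price of anarchy?}

In this work, we answer this question for any number of agents, over all algorithms that learn from marginal contribution utilities at the profiles they play. Let the floor be a fraction $w<\frac12$ of the optimum. Allow $m^{\rho n}$ times polynomially many steps, where each agent has at most $m$ actions and may also idle. We prove that the best worst-case guarantee is, up to an arbitrarily small constant,
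\begin{equation}\label{eq:alpha}
\alpha(w,\rho):=1-(1-\rho)\frac{e^{s-1}}{1+s},\qquad s:=\frac{(w-\rho)_+}{1-w}.
\end{equation}
Theorem~\ref{thm:ach} attains this value with a deterministic algorithm that never violates the floor. Theorem~\ref{thm:conv} shows that no safe algorithm does better. In polynomial time, $\alpha(\frac12-d,0)=\frac12+d-O(d^2)$. To first order, a team must therefore accept a drop of $d$ below one half in order to finish $d$ above it. For weighted coverage objectives, in contrast, Theorem~\ref{thm:cov} reaches $1-\frac1e-\epsilon$ under every fixed floor $w<\frac12$. We also show that ABRA's two-agent safety bound does not extend: with $n$ agents it can have recurrent states of value $\frac1n$, for every $\beta>0$.

Without a floor, the ratio $1-\frac1e$ is attained by continuous greedy \cite{ccpv} and by non-oblivious local search \cite{fw,bf}. For coverage games it is also attained by redesigning the utilities \cite{gairing}. These methods evaluate sets that may be far below the floor, or use the structure of the objective. The closest result on restricted queries is due to Pedramfar and Aggarwal \cite{pa}. Under a matroid constraint, they prove that $\frac12$ is optimal when only bases may be queried, and that $1-\frac1e$ is optimal when independent sets may be queried. These values are the two ends of the curve $\alpha(\cdot,0)$. A floor restricts the \emph{value} of a query, so the permitted region is unknown, is not convex, and can be left by a single move of one important agent. Ohsaka and Matsuoka \cite{om} find high-value paths between two given solutions, using unrestricted queries. Stage-wise floors have been studied for linear bandits (e.g., \cite{bandit}).

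We use several known ideas. The labels and the telescoping potential below are adapted from Buchbinder and Feldman \cite{bf}, and the coverage weights from Gairing \cite{gairing}. Guessing a few optimal actions is a standard device (e.g., \cite{svir}), as is hiding the optimum in a symmetric instance \cite{vondrak,pa}. The new ingredients are a safe way to play the guessed actions, a penalty that keeps all experiments safe at once, a way to measure the coverage potential from safe experiments, and a hard instance that matches \eqref{eq:alpha} in both variables.

\section{Model}

There are $n$ agents with disjoint, non-empty action sets $\A_i$ of size at most $m$. The system objective $W$ is defined on the subsets of $\bigcup_i\A_i$. Write $W(S\mid S'):=W(S\cup S')-W(S')$. We assume that $W$ is normalised, non-decreasing and submodular; that is, $W(\varnothing)=0$ and
$$W(b\mid S)\ge W(b\mid S')\ge0\quad\text{whenever } S\subseteq S'.$$
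An agent either plays an action $a_i\in\A_i$ or is \emph{idle}. We identify a profile $a$ with its set of actions, and call two profiles \emph{neighbours} if they differ in one agent. The utilities are
\begin{equation}\label{eq:util}
U_i(b,a_{-i}):=W(b,a_{-i})-W(a_{-i}).
\end{equation}
Fix an optimal profile $o$ with no idle agent, and let $\OPT:=W(o)$. In a \emph{coverage game}, each action covers a set of resources $r$ with values $v_r\ge0$, and $W$ is the total value covered.

A \emph{learning algorithm} is given the action sets, a floor $\theta\ge0$, an initial profile $a(0)$, and the value $W(a(0))\ge\theta$. At time $t$ it observes $U_i(b,a_{-i}(t))$ for all $i$ and $b\in\A_i$. It then takes a \emph{step}, in which at most one agent changes its action. It may remember and pool all observations, but it has no other access to $W$. By \eqref{eq:util}, it always knows the values of the current profile and of its neighbours. The algorithm is \emph{safe} if
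$$W(a(t))\ge\theta\quad\text{for all }t.$$

\section{Guarded Shift Algorithm}\label{sec:algo}

The Guarded Shift Algorithm (GSA) divides the agents into $\ell$ shifts. It learns by letting some shifts idle while at least $k$ shifts keep working. Given $w<\frac12$ and $\rho\in[0,1)$, its parameters are $\delta>0$ and integers $1\le k\le\ell$ such that, with $\tau:=w+4\delta$,
\begin{equation}\label{eq:par}
\tau+\delta\le\tfrac12,\qquad \tfrac{k}{\ell}(1-\tau)-(\tau-\rho)\ge\delta.
\end{equation}
For $k=\ell$, the second condition follows from the first. Define
$$\eta:=\frac{\delta^3}{\ell\,2^{\ell+3}},\quad M:=\frac{2^{\ell+1}}{\eta},\quad \kappa:=\frac{\delta}{4M},\quad L:=\frac{2\ell}{\delta^2}.$$
These constants do not depend on the game, and $\kappa\le\eta\le\delta$.

\subsection{Guesses and trials}
Let $\bar U:=W(a(0))+\sum_i\max_bU_i(b,a_{-i}(0))$. By submodularity, $\OPT\le\bar U\le(n+1)\OPT$. If $\bar U=0$, GSA stops. Otherwise it runs one \emph{trial} for every \emph{guess}, which consists of:
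\begin{enumerate}
\item a scale $V=\bar U(1+\delta)^{-j}$, for an integer $j$ between $0$ and $\lceil\log_{1+\delta}(n+1)\rceil$;
\item a list of at most $2/\kappa$ \emph{requests}, each being one action or a pair of actions of two agents;
\item a cyclic interval of $\lceil\rho n\rceil$ agents and one action for each, appended to the list as single requests.
\end{enumerate}
Within a trial, $W$ and $\theta$ are divided by $V$. A trial starts at $a(0)$ and runs the three stages below. It is abandoned if its next instruction is impossible or would violate the floor. It is also abandoned after $C_0n^3m$ steps, where $C_0$ is a large constant depending on the parameters, and each pass through a loop counts as at least one step. After each trial, GSA retraces its steps to $a(0)$. Finally, it replays the path to the best profile it has played.

\subsection{Stage 1: installation}
The requests are served in order. Serving a request \emph{installs} one of its actions, which its agent then keeps for the rest of the trial. The other agents are \emph{free}. A request that names an installed agent is skipped. A \emph{greedy move} is a move by one free agent that maximizes $W$.

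For a pair $\{b_i,b_j\}$, make greedy moves until $b_i$ or $b_j$ can be played safely. Then install the first of them that can.

For a single action $b_i$, let $\psi(a):=W(b_i,a_{-i})$. While $\psi(a)<\theta$, visit and return from each safe neighbour obtained by moving a free agent other than $i$, and read $\psi$ there. Move to one with $\psi\ge\theta$ if there is one. Otherwise move to one that maximizes
\begin{equation}\label{eq:R}
R(a):=\frac{W(a)-\theta}{\theta+\delta-\psi(a)}.
\end{equation}
Once $\psi(a)\ge\theta$, install $b_i$.

After the last request, make greedy moves until $W(a)\ge\tau$.

\subsection{Stage 2: forming the shifts}
A \emph{state} $\x=(a,c)$ is a profile together with labels $c_i\in\{0,1,\dots,\ell\}$. All labels are initially $0$, and agents with label $0$ are never sent on a break. Let $[\ell]:=\{1,\dots,\ell\}$ and $\J:=\{J\subseteq[\ell]:|J|\ge k\}$. For $J\in\J$, define
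\begin{align*}
a^J&:=\{a_i: c_i\in J\cup\{0\}\},& f_J&:=W(a^J),\\
\nu_{iJ}&:=f_J-W(a^J\setminus\{a_i\}),& P&:=\sum_{J\in\J}(\tau-f_J)_+^2.
\end{align*}
Agent $i$ is \emph{large} if $\nu_{iJ}>\eta$ for some $J\in\J$.

In each state GSA makes a \emph{tour}. For every $J\in\J$, it goes from $a=a^{[\ell]}$ to $a^J$ by idling agents one at a time, and returns the same way. A tour takes at most $2^{\ell+1}n$ steps. By monotonicity, it is safe if $f_J\ge\theta$ for all $J\in\J$.

In a \emph{revision}, one free agent changes its action. If its label is non-zero, it may also take any other non-zero label. A revision changes each $a^J$ in at most one agent. Hence the tour reveals all the values $f_J$ of every revised state \emph{before} that state is tried.

Stage 2 repeats the following rule. If $P>\delta^2$, make the revision that minimizes $P$. Otherwise, if some free agent with label $0$ is not large, give it label $1$. Otherwise, end the stage.

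\subsection{Stage 3: ascent}
Let $\Phi$ be a fixed linear combination of the values $f_J$, $J\in\J$. We use \eqref{eq:phi1} for general objectives and \eqref{eq:phi2} for coverage. While some revision increases
$$\Psi:=\Phi-LP$$
by more than $\delta/n$, make the best such revision. This stage is best response in an auxiliary potential game. An agent can evaluate its revisions from its own utilities during the tour and a broadcast of the values $f_J$.

\section{Main results}

All proofs of the results in this section are in the Appendix.

\subsection{General submodular objectives}

\begin{theorem}\label{thm:ach}
Fix $w\in[0,\frac12)$, $\rho\in[0,1)$ and $\epsilon>0$. There are parameters for GSA and a constant $C$ such that, in every game, GSA is safe and stops within $m^{\rho n}(2nm)^C$ steps. If $\theta\le w\,\OPT$, its final profile $a$ satisfies
$$W(a)\ge(\alpha(w,\rho)-\epsilon)\,\OPT.$$
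\end{theorem}
\vspace{2mm}

The theorem makes no assumption on the sizes of individual contributions, and the initial profile may lie exactly on the floor. For $\rho=0$ the number of steps is polynomial, and
$$\alpha(w,0)=1-(1-w)\,e^{-(1-2w)/(1-w)}.$$
This exceeds $\frac12$ for every $w<\frac12$. Thus any fixed margin below the price of anarchy buys a fixed margin above it.

\subsection{Trade-off between safety, performance and time}

\begin{theorem}\label{thm:conv}
Let $w\in[0,\frac12]$, $\rho\in(0,1)$ and $n,m,T\ge1$. For every learning algorithm, possibly randomized, there is a game with $n$ agents, $m$ actions per agent and $\OPT=1$ with the following properties.
\begin{enumerate}
\item Every profile with no idle agent has value at least $\frac12$.
\item Let the algorithm start from a prescribed profile with no idle agent, with $\theta=w$. The probability that, for some $t<T$, the profiles $a(0),\dots,a(t)$ all meet the floor and $W(a(t))>\alpha(w,\rho)$ is at most
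$$T\,2^n\,m^{1-\rho n}.$$
\end{enumerate}
This holds even if any number of agents may move in one step.
\end{theorem}
\vspace{2mm}

To compare the two theorems, take $\rho\ge0$ and $0<\epsilon<1-\rho$, and fix $m\ge8^{1/\epsilon}$. Apply Theorem~\ref{thm:conv} with $\rho+\epsilon$. In fewer than $2^nm^{\rho n}$ steps, a safe algorithm exceeds $\alpha(w,\rho+\epsilon)$ with probability at most $m2^{-n}$. Since $\alpha$ is continuous, \emph{the guarantee in Theorem~\ref{thm:ach} is optimal for every $w$ and $\rho$}, in the worst case over $n$ and $m$. Some values are shown below.

\begin{center}
\begin{tabular}{c|ccccc}
$w$ & $0$ & $0.25$ & $0.40$ & $0.45$ & $\to\frac12$\\ \hline
$\alpha(w,0)$ & $0.632$ & $0.615$ & $0.570$ & $0.541$ & $0.500$\\
$\alpha(w,0.1)$ & $0.669$ & $0.663$ & $0.636$ & $0.618$ & $0.591$
\end{tabular}
\end{center}

By \eqref{eq:alpha}, the floor costs nothing exactly when $w\le\rho$. At the other extreme, $\alpha(\frac12,\rho)=1-\frac12e^{-2\rho}$ for $\rho\le\frac12$. By part 1, dynamics that never idle an agent are safe in these games even for $w=\frac12$. Hence ABRA and log-linear learning on the sets $\A_i$ can need exponentially many steps to exceed $\frac12$ by a constant, whatever their parameters. This special case is the counterpart of the base-query bound in \cite{pa}.

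\subsection{Coverage objectives}

\begin{theorem}\label{thm:cov}
Fix $w\in[0,\frac12)$ and $\epsilon>0$. There are parameters for GSA such that it is safe and runs in time polynomial in $n$ and $m$. In every coverage game with $\theta\le w\,\OPT$, its final profile $a$ satisfies
$$W(a)\ge\left(1-\tfrac1e-\epsilon\right)\OPT.$$
\end{theorem}
\vspace{2mm}

The algorithm is not told the resources or their values. It recovers what it needs by idling a small fraction of the shifts. Unless $\mathrm{P}=\mathrm{NP}$, the constant $1-\frac1e$ cannot be improved in polynomial time even with full knowledge and no floor, since maximum $k$-coverage is a special case \cite{feige}. Proposition~\ref{prop:half} shows that the theorem fails for floors slightly above $\frac12$. Thus coverage games admit, in the limit, both the highest floor and the best tractable ratio. By Theorem~\ref{thm:conv}, general submodular games do not.

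\subsection{Relative floors}

The designer need not know $\OPT$ in order to impose a floor relative to it.

\begin{corollary}\label{cor:rel}
Fix $w\in(0,\frac12)$ and $\epsilon\in(0,\frac12)$, and suppose that $W(a(0))\ge w\,\OPT$. Without being given $\theta$ or $\OPT$, an algorithm can keep $W(a(t))\ge(1-\epsilon)w\,\OPT$ for all $t$ and attain the final guarantee of Theorem~\ref{thm:ach}, or of Theorem~\ref{thm:cov} in coverage games. The number of steps grows only by a constant factor.
\end{corollary}
\vspace{2mm}

In particular, the corollary applies from every NE.

\section{Examples}

\subsection{Small losses do not make a safe algorithm}

ABRA limits the loss in each step, whereas GSA limits the accumulated loss. In ABRA, a random agent plays a uniformly chosen best response with probability $p$. Otherwise it plays a uniformly chosen other action within $\beta$ of the best utility, if there is one. The next example, in the spirit of \cite{gmv,bbm}, shows that this is not enough for safety.

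\begin{proposition}\label{prop:abra}
For all $n\ge2$, $\beta>0$ and $p\in(0,1)$, there is an $n$-agent coverage game with $\OPT=1$ in which ABRA almost surely visits a profile of value $\frac1n$ infinitely often.
\end{proposition}

\noindent\textbf{Proof:} Take an integer $K\ge1/(n\beta)$. Place $nK$ resources of value $1/(nK)$ on a line, in $n$ consecutive blocks of size $K$. Agent $1$ may cover any $K$ consecutive resources. Agent $j\ge2$ may cover any final segment of block $j$, possibly empty. From any profile, best responses lead to the optimum in which each agent $j$ covers block $j$: first move the agents $j\ge2$, then agent $1$. So this optimum lies in the unique recurrent class.

Suppose that the window of agent $1$ ends at position $e<nK$, and that the others cover exactly the positions after $e$. Shifting the window by one gives agent $1$ the utility $(K-1)/(nK)\ge\frac1n-\beta$, so this move has positive probability. It is then a best response for the owner of position $e+1$ to drop that position, because the window covers its block up to $e+1$. Starting from $e=K$ and repeating, we reach a recurrent profile in which only the last block is covered. \eop

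\subsection{Floors above one half}

\begin{proposition}\label{prop:half}
(i) In every game, each profile $a$ is joined to $o$ by at most $n$ steps along which $W\ge\min\{W(a),\OPT/2\}$. (ii) For every $w\in(\frac12,1)$, some two-agent coverage game has a profile of value $w\,\OPT$ whose neighbours all have smaller value.
\end{proposition}

\noindent\textbf{Proof:} (i) Suppose that the current profile has value $v$ and differs from $o$ in $d\ge2$ agents. By Lemma~\ref{lem:frag} in the Appendix, one of them can switch to its optimal action and obtain value at least $v+(\OPT-2v)/d\ge\min\{v,\OPT/2\}$. If $d=1$, the switch reaches $o$.

(ii) Let $\xi=(w-\frac12)/2$, and give $r_1,r_2,r_3$ the values $\frac12+\xi$, $\frac12-\xi$ and $\xi$. Agent $1$ covers $r_1$ or $r_2$, and agent $2$ covers $r_1$ or $r_3$. Then $\OPT=1$, the profile $(r_1,r_3)$ has value $w$, and its neighbours have value at most $\frac12+\xi<w$. \eop

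So above one half, a floor can forbid every move. Up to one half, the optimum is always safely reachable, and the trade-off in \eqref{eq:alpha} is entirely the cost of finding the way.

\section{Conclusions}

We have determined the worst-case trade-off between the lowest value that a team visits, the value that it reaches and the time that it takes, for learning from marginal contributions with floors below one half. The waterbed effect of \cite{abra,tnbr} has a counterpart that binds every algorithm in this model. For coverage objectives it can be avoided. GSA is meant to establish the limit rather than to be practical: it needs a coordinator and exact observations, and the degree of its polynomial is exponential in $\ell$. It remains open whether simple uncoupled dynamics attain the same curve, and whether Theorem~\ref{thm:cov} has an analogue for all concave resource allocation games.

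\section*{APPENDIX}

We repeatedly use the following consequence of submodularity: for $S'\subseteq S$,
\begin{equation}\label{eq:marg}
\sum_{b\in S\setminus S'}W(b\mid S\setminus\{b\})\le W(S)-W(S').
\end{equation}
The first lemma is the inequality behind the bound of \cite{vetta} and the fragility result of \cite{seaton}.

\begin{lemma}\label{lem:frag}
For every profile $a$,
$$\sum_i\big[W(o_i,a_{-i})-W(a)\big]\ge\OPT-2W(a).$$
\end{lemma}

\noindent\textbf{Proof:} The $i$-th term is at least $W(o_i\mid a)-W(a_i\mid a_{-i})$. Further, $\sum_iW(o_i\mid a)\ge\OPT-W(a)$, and $\sum_iW(a_i\mid a_{-i})\le W(a)$ by \eqref{eq:marg}. \eop

\vspace{2mm}
GSA is safe by construction, since it knows the value of each step before taking it. There are at most $m^{\rho n}(2nm)^{O(1)}$ guesses, and each trial takes $O(n^3m)$ steps. Here and below, hidden constants depend only on the parameters. It remains to show that one trial ends at a good profile when $\theta\le w\,\OPT$.

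Some guess has $V\le\OPT\le(1+\delta)V$. We fix this $V$ and rescale so that $V=1$. From now until the end of the proof of Theorem~\ref{thm:cov},
\begin{equation}\label{eq:norm}
1\le\OPT\le1+\delta\le2,\qquad \theta\le\tau-3\delta\le\tfrac12-4\delta.
\end{equation}
Let $G$ denote the set of installed actions.

\begin{lemma}\label{lem:inst}
For some guess, Stage 1 is completed safely in $O(n^3m)$ steps, and ends with $W(a)\ge\tau$, $G\subseteq o$,
\begin{equation}\label{eq:G}
W(G)\ge\rho,\qquad W(o_i\mid G)\le\kappa\ \text{ for all }i.
\end{equation}
\end{lemma}

\noindent\textbf{Proof:} Suppose that $G\subseteq o$ and that the current profile is safe. Installed agents contribute zero to the sum in Lemma~\ref{lem:frag}. Call agent $i$ \emph{heavy} if $W(o_i\mid G)>\kappa$; heavy agents are free.

\emph{A pair request $\{o_i,o_j\}$ for two free agents is served in $O(n)$ steps.} While neither action can be played safely, the terms $i$ and $j$ in Lemma~\ref{lem:frag} are each less than $\theta-W(a)$. The remaining terms therefore sum to more than $1-2\theta\ge\delta$. So each greedy move gains at least $\delta/n$, and there are at most $2n/\delta$ such moves.

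\emph{A single request $o_i$ is served in $O(n^2m)$ steps if no other agent is heavy.} Suppose that $\psi=\psi(a)<\theta$. Put $u=W(a)$ and $d=\theta+\delta-\psi$, so that $u=\theta+Rd$ with $R\ge0$. By \eqref{eq:norm}, $\delta<d\le1-2\psi$. Let $\Delta_j$ denote the change when agent $j\ne i$ switches to $o_j$. Applying Lemma~\ref{lem:frag} at $a$ and at $(o_i,a_{-i})$ gives
$$\sum_{j\ne i}\Delta_ju\ge1-u-\psi,\qquad \sum_{j\ne i}\Delta_j\psi\ge1-2\psi.$$
Consequently,
$$\sum_{j\ne i}(\Delta_ju+R\,\Delta_j\psi)\ge1-\theta-\psi\ge\delta.$$
Choose a free $j$ whose term is at least $\delta/n$, and use primes for the values after its switch. Then $u'-\theta-Rd'\ge\delta/n$. Since $\Delta_j\psi\le W(o_j\mid G)\le\kappa<d$, we have $0<d'\le1$. It follows that $u'>\theta$ and $R'\ge R+\delta/n$. So each round either reaches $\psi\ge\theta$ or increases $R$ by at least $\delta/n$. As $R\le2/\delta$ while $\psi<\theta$, there are $O(n)$ rounds, each of $O(nm)$ steps.

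We now construct the guess. While at least two agents are heavy, request the optimal actions of two of them. If exactly one is heavy, request its optimal action. Each installation increases $W(G)$ by more than $\kappa$. So after at most $2/\kappa$ requests no agent is heavy, and this remains true as $G$ grows. The procedure is deterministic, so these requests form a well-defined list.

Next, the numbers $W(o_i\mid\{o_1,\dots,o_{i-1}\})$ sum to $\OPT$. By averaging, their sum over some cyclic interval of $\lceil\rho n\rceil$ agents is at least $\rho$. By submodularity, the optimal actions of this interval have value at least $\rho$. Requesting them one at a time gives \eqref{eq:G}.

Finally, while $W(a)<\tau$, Lemma~\ref{lem:frag} shows that a greedy move gains at least $(1-2\tau)/n\ge\delta/n$. \eop

\vspace{2mm}
Fix this guess. Installed agents keep label $0$, so $G\subseteq a^J$ in every later state. By \eqref{eq:marg}, $\sum_i\nu_{iJ}\le f_J\le2$. Hence every state has at most $M$ large agents.

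We analyse revisions through an average. Given a state $\x$, let $X$ be a set of at most $2M$ agents that contains all the large ones. Let $I$ be the set of free agents outside $X$, and let $o_I:=\{o_i:i\in I\}$. With $Y:=1-\delta/2$, \eqref{eq:G} gives
\begin{equation}\label{eq:Y}
W(G\cup o_I)\ge\OPT-2M\kappa\ge Y.
\end{equation}
For $i\in I$ and $c\in[\ell]$, let $\x^{i,c}$ be the revision in which agent $i$ plays $o_i$, and takes label $c$ unless its label is $0$. For any function $\Gamma$ of the state, define
$$\D\Gamma:=\frac1\ell\sum_{i\in I}\sum_{c\in[\ell]}\big[\Gamma(\x^{i,c})-\Gamma(\x)\big].$$
If $\D\Gamma>0$, some revision increases $\Gamma$ by at least $\D\Gamma/n$.

\begin{lemma}\label{lem:drift}
For every $J\in\J$,
\begin{equation}\label{eq:df}
\D f_J\ge\frac{|J|}{\ell}(Y-f_J)-\sum_{i\in I}\nu_{iJ},
\end{equation}
and $\sum_{i\in I}\nu_{iJ}\le f_J-\rho$. Moreover,
\begin{equation}\label{eq:dP}
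\D P\le-\delta\sqrt P+\frac{\delta^3}{2\ell}.
\end{equation}
\end{lemma}

\noindent\textbf{Proof:} For $i\in I$, let
$$g_{iJ}:=W\big(o_i\mid a^J\cup\{o_j:j\in I,\ j<i\}\big).$$
By \eqref{eq:G}, $0\le g_{iJ}\le\kappa$. These numbers sum to $W(o_I\mid a^J)$, which lies between $Y-f_J$ and $2$ by \eqref{eq:Y}. Withdrawing $a_i$ from $a^J$ loses $\nu_{iJ}$, and then adding $o_i$ gains at least $g_{iJ}$. Therefore
$$f_J(\x^{i,c})-f_J(\x)\ge d_{icJ}:=\ind[c\in J]\,g_{iJ}-\nu_{iJ}.$$
The quantity $D_J:=\frac1\ell\sum_{i,c}d_{icJ}$ is at least the right side of \eqref{eq:df}, which proves \eqref{eq:df}. By \eqref{eq:marg} and \eqref{eq:G}, $\sum_{i\in I}\nu_{iJ}\le f_J-W(G)\le f_J-\rho$.

If $f_J<\tau$, these bounds and \eqref{eq:par} give
$$D_J\ge\tfrac k\ell(Y-\tau)-(\tau-\rho)\ge\tfrac\delta2.$$
No agent in $I$ is large, so for every $J\in\J$,
$$\frac1\ell\sum_{i,c}d_{icJ}^2\le\sum_{i\in I}(g_{iJ}^2+\nu_{iJ}^2)\le2\kappa+2\eta\le4\eta.$$
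The function $p(u)=(\tau-u)_+^2$ is non-increasing, and satisfies $p(u+d)\le p(u)-2(\tau-u)_+d+d^2$ for all real $d$. Hence
$$\D P\le-\delta\sum_{J\in\J}(\tau-f_J)_++4\eta\,2^\ell.$$
The sum is at least $\sqrt P$, and $4\eta\,2^\ell=\delta^3/(2\ell)$. \eop

\begin{lemma}\label{lem:ascent}
Suppose that $0\le\Phi\le2\ell$ in every state. Then Stages 2 and 3 are completed safely in $O(n^3)$ steps. In the final state, $X$ can be chosen so that all agents in $I$ have non-zero labels and $\D\Phi\le2\delta$.
\end{lemma}

\noindent\textbf{Proof:} If $P\le4\delta^2$, then $f_J\ge\tau-2\delta\ge\theta$ for all $J\in\J$, so the state and its tour are safe. We show that this bound always holds.

Stage 2 starts with $P=0$. A new label is given only when $P\le\delta^2$, and it lowers each $f_J$ by at most $\eta$. It therefore raises $\sqrt P$ by at most $\eta\,2^{\ell/2}\le\delta$, which leaves $P\le4\delta^2$. If $P>\delta^2$, apply \eqref{eq:dP} with $X$ the set of large agents. This gives $\D P\le-\delta^2/2$, so the chosen revision lowers $P$ by at least $\delta^2/(2n)$. Thus each of the at most $n$ labellings is followed by at most $6n$ revisions. The stage ends with $P\le\delta^2$. The set $Z$ of free agents that still have label $0$ consists of large agents, so $|Z|\le M$.

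Stage 3 starts with $\Psi\ge-L\delta^2=-2\ell$, and $\Psi$ only increases. Since $\Psi\le2\ell$, there are at most $4\ell n/\delta$ revisions. Throughout, $LP=\Phi-\Psi\le4\ell$, so $P\le2\delta^2$. In total the two stages make $O(n^2)$ tours.

In the final state, let $X$ consist of $Z$ and the agents that are now large. Revisions do not change which agents have label $0$, so all labels in $I$ are non-zero. The stopping rule gives $\D\Psi\le\delta$, and \eqref{eq:dP} gives $L\,\D P\le\delta$. Hence $\D\Phi=\D\Psi+L\,\D P\le2\delta$. \eop

\vspace{2mm}
\noindent\textbf{Proof of Theorem \ref{thm:ach}:} Let $k$ be the smallest positive integer that satisfies \eqref{eq:par}. Put $s_k=k/\ell$ and $q=1+1/\ell$. Let $\bar f_j$ be the average of $f_J$ over the sets $J$ of size $j$, and take
\begin{equation}\label{eq:phi1}
\Phi:=\frac{q^{k-\ell}}{1+s_k}\,\bar f_k+\sum_{j=k+1}^{\ell}\frac{q^{j-1-\ell}}{j}\,\bar f_j.
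\end{equation}
There are at most $\ell$ coefficients, all in $(0,1]$, so $0\le\Phi\le2\ell$. Consider the final state and the set $I$ from Lemma~\ref{lem:ascent}, and write $e_j=Y-\bar f_j$.

Let $|J|=j>k$. All labels in $I$ are non-zero, so applying \eqref{eq:marg} to one shift at a time gives
$$\sum_{i\in I}\nu_{iJ}\le\sum_{c\in J}(f_J-f_{J\setminus\{c\}}).$$
Averaging \eqref{eq:df} over these sets $J$ yields
$$\D\bar f_j\ge\tfrac j\ell e_j-j(\bar f_j-\bar f_{j-1})=j\,(qe_j-e_{j-1}).$$
For $|J|=k$ we use $\sum_{i\in I}\nu_{iJ}\le f_J-\rho$ instead, and obtain
$$\D\bar f_k\ge(1+s_k)e_k-(Y-\rho).$$
With the coefficients in \eqref{eq:phi1}, the sum telescopes:
$$2\delta\ge\D\Phi\ge e_\ell-(Y-\rho)\frac{q^{k-\ell}}{1+s_k}.$$
Since $e_\ell=Y-W(a)$ and $Y=1-\delta/2$,
$$W(a)\ge1-(1-\rho)\frac{q^{k-\ell}}{1+s_k}-3\delta.$$
As $\delta\to0$ and $\ell\to\infty$, we have $s_k\to s$ and $q^{k-\ell}\to e^{s-1}$, with $s$ as in \eqref{eq:alpha}. The right side thus tends to $\alpha(w,\rho)$. As $\OPT\le1+\delta$, suitable constants $\delta$ and $\ell$ give the theorem. \eop

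\vspace{2mm}
\noindent\textbf{Proof of Theorem \ref{thm:cov}:} Take $\rho=0$, an integer $h\ge1$, an integer $\ell\ge h/\delta$, and $k=\ell-h$. Then \eqref{eq:par} holds for small $\delta$, since $\frac k\ell(1-\tau)-\tau\ge2\delta-h/\ell\ge\delta$. Define
$$\chi:=\Big(\sum_{t=0}^h\frac1{t!}\Big)^{-1},\qquad \gamma_j:=\chi\,(j-1)!\sum_{t=j}^h\frac1{t!}\quad(j\ge1),$$
so that $\gamma_j=0$ for $j>h$. Directly from the definition,
\begin{equation}\label{eq:gam}
\gamma_1=1-\chi,\qquad j\gamma_j-\gamma_{j+1}=\chi\quad(1\le j\le h).
\end{equation}
Also, $j\gamma_j=\chi\sum_{t=0}^{h-j}j!/(j+t)!$ is at most $1$ and is non-increasing in $j$. In particular, $\gamma_j$ is non-increasing.

For a resource $r$, let $\mu_r=\infty$ if an agent with label $0$ covers it. Otherwise let $\mu_r$ be the number of distinct labels among the agents that cover it. Put $\varphi(\mu)=\sum_{j=1}^{\min\{\mu,h\}}\gamma_j$ and
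\begin{equation}\label{eq:phi2}
\Phi:=\sum_rv_r\,\varphi(\mu_r).
\end{equation}
Then $0\le\Phi\le hW(a)\le2\ell$.

We first check that a tour measures $\Phi$. For non-empty $S\subseteq[\ell]$, let $v(S)$ be the value of the resources whose covering agents have exactly the label set $S$. For $|S|\le h$, the set $[\ell]\setminus S$ belongs to $\J$, and
$$f_{[\ell]}-f_{[\ell]\setminus S}=\sum_{\varnothing\ne S'\subseteq S}v(S').$$
By M\"obius inversion, each such $v(S)$ is a fixed linear combination of the values $f_J$, $J\in\J$. So is
$$\Phi=\varphi(h)f_{[\ell]}-\sum_{1\le|S|\le h}\big(\varphi(h)-\varphi(|S|)\big)v(S).$$

Now consider the final state and the set $I$ from Lemma~\ref{lem:ascent}. Let $O$ be the set of resources covered by $G\cup o_I$. We claim that every resource $r$, with $\mu=\mu_r$, satisfies
\begin{equation}\label{eq:res}
\D\varphi(\mu_r)\ge\big(1-\chi-\tfrac1\ell\big)\ind[r\in O]-\ind[\mu\ge1].
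\end{equation}
If $\mu>h$, including $\mu=\infty$, no revision $\x^{i,c}$ changes $\varphi(\mu_r)$, and the right side is negative.

Suppose that $\mu\le h$. View $\x^{i,c}$ as first withdrawing $a_i$ and then adding $o_i$. The withdrawal lowers $\mu_r$ only if $i$ is the sole agent with its label that covers $r$. There are at most $\mu$ such agents, and each loses $\gamma_\mu$. If $r\in O$, then some $o_i$ with $i\in I$ covers $r$, because the agents in $G$ have label $0$. For at least $\ell-\mu$ labels $c$, adding this $o_i$ raises the count from $\mu$ or $\mu-1$, and gains at least $\gamma_{\mu+1}$. Reading $\mu\gamma_\mu$ as $0$ when $\mu=0$, we get
$$\D\varphi(\mu_r)\ge\ind[r\in O]\big(1-\tfrac\mu\ell\big)\gamma_{\mu+1}-\mu\gamma_\mu.$$
For $\mu=0$, this gives \eqref{eq:res} since $\gamma_1=1-\chi$. For $1\le\mu\le h$, the right side is at least $-1$ if $r\notin O$. If $r\in O$, it is at least $-\chi-1/\ell$, by \eqref{eq:gam} and $\mu\gamma_{\mu+1}\le1$. This proves the claim.

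Multiply \eqref{eq:res} by $v_r$ and sum. Since $1-\chi-1/\ell\ge0$, \eqref{eq:Y} gives
$$2\delta\ge\D\Phi\ge\big(1-\chi-\tfrac1\ell\big)Y-W(a).$$
As $\chi\to1/e$ for $h\to\infty$, a large $h$ and a small $\delta$ give the guarantee. Each decision of GSA uses polynomially many arithmetic operations, so the running time is polynomial. \eop

\vspace{2mm}
\noindent\textbf{Proof of Theorem \ref{thm:conv}:} Let $s\in[0,1)$ be as in \eqref{eq:alpha}, and put $\sigma=(1-\rho)s$. For $y\ge0$, define
$$B(y):=\frac1{1+s}\begin{cases}1+s-\frac{y}{1-\rho},&y\le\sigma,\\[1mm] \exp\big(s-\frac y{1-\rho}\big),&y\ge\sigma.\end{cases}$$
This function is positive and decreasing, with $B(0)=1$ and $-(1-\rho)B'(y)=B(\max\{y,\sigma\})$. On $[0,1]\times[0,\infty)$, let
\begin{align*}
\zeta&:=\min\{(\rho-x)_+,(y-\sigma)_+\},\\
F(x,y)&:=1-(1-x-\zeta)\,B(y-\zeta).
\end{align*}
Outside the region $Q:=\{x\le\rho,\ y\ge\sigma\}$ we have $\zeta=0$. On $Q$ we have $F(x,y)=H(x+y)$, where
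$$H(z):=\begin{cases}1-(1+\sigma-z)B(\sigma),&z\le\rho+\sigma,\\ 1-(1-\rho)B(z-\rho),&z\ge\rho+\sigma.\end{cases}$$
Note that $H'(z)=B(\max\{\sigma,z-\rho\})$ and $H(1)=\alpha(w,\rho)$. For each profile $o$ with no idle agent, consider the game
$$W_o(S):=F\big(|S\cap o|/n,\ |S\setminus o|/n\big).$$

\emph{The objective is admissible.} The function $F$ is continuous and piecewise smooth. Both on and off $Q$,
$$\partial_xF=B(y-\zeta),\quad y-\zeta=\max\{y-(\rho-x)_+,\min\{y,\sigma\}\}.$$
The last expression is non-decreasing in $x$ and $y$. So the increments of $F$ in $x$ are non-negative, and non-increasing in both variables. It follows that the increments in $y$ are non-increasing in $x$. Further,
$$\partial_yF=\begin{cases}\frac{1-x}{1-\rho}B(\max\{y,\sigma\})&\text{off }Q,\\[1mm] B(\max\{\sigma,x+y-\rho\})&\text{in the interior of }Q.\end{cases}$$
The two formulas agree on $x=\rho$. For fixed $x$, this derivative is non-negative and non-increasing in $y$; when $x<\rho$, its jump at $y=\sigma$ is downward. Hence $W_o$ is non-decreasing and submodular. Also $F(0,0)=0$ and $F\le1=F(1,0)$, so $W_o$ is normalised and $\OPT=1$.

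\emph{Part 1.} Let $x+y=1$. If $x\le\rho$, then $(x,y)\in Q$ and $F=\alpha(w,\rho)$. If $x>\rho$, then $F=1-yB(y)$. With $u=y/(1-\rho)$,
$$yB(y)\le(1-\rho)\frac{ue^{s-u}}{1+s}\le(1-\rho)\frac{e^{s-1}}{1+s}.$$
In both cases $F\ge\alpha(w,\rho)$. This is at least $\frac12$, because $e^{s-1}/(1+s)\le\frac12$ on $[0,1]$.

\emph{Part 2.} Call a profile $a$ \emph{uninformed} if $|a\cap o|\le\rho n-1$, and let $(x,y)$ be its coordinates. Its value is at most $F(x,1-x)=\alpha(w,\rho)$.

We claim that if $a$ is uninformed and $W_o(a)\ge w$, then $a$ and all its neighbours lie in $Q$. Their first coordinates are at most $\rho$, which proves the claim if $\sigma=0$. If $\sigma>0$, then $w>\rho$, and $H(\rho+\sigma)=1-(1-\rho)/(1+s)=w$. Since $\partial_yF>0$ for $x<1$, the inequality $y<\sigma+1/n$ would imply
$$F(x,y)<F\big(\rho-\tfrac1n,\sigma+\tfrac1n\big)=H(\rho+\sigma)=w.$$
So $y\ge\sigma+1/n$, and the claim follows. At such a profile, the value is $H(|a|/n)$, and all observed utilities are
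$$U_i(b,a_{-i})=H\Big(\frac{|a_{-i}|+1}{n}\Big)-H\Big(\frac{|a_{-i}|}{n}\Big).$$
These observations do not depend on $o$.

Fix the algorithm's random choices. Define a reference run by giving it the initial value $H(1)$ and these utilities at every profile. If the algorithm is undefined on some history, let it stay where it is. The reference run does not depend on $o$.

Now draw the actions $o_i$ independently and uniformly. A fixed profile fails to be uninformed only if it agrees with $o$ on some set of more than $\rho n-1$ agents. By a union bound over these sets, this has probability at most $2^nm^{1-\rho n}$. So, except with probability $T2^nm^{1-\rho n}$, the first $T$ reference profiles are all uninformed. In that case, induction on $t<T$ shows that the true run agrees with the reference run for as long as it has met the floor. During that time its value is at most $\alpha(w,\rho)$.

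Averaging over the algorithm's random choices shows that some fixed $o$ satisfies the stated bound. The argument never used a limit on the number of agents that move. \eop

\vspace{2mm}
\noindent\textbf{Proof of Corollary \ref{cor:rel}:} Let $\bar\alpha>0$ be the final guarantee of the relevant theorem. For $j=0,1,\dots$, run GSA from $a(0)$ with the floor $\theta_j=(1-\epsilon)^jW(a(0))$. Stop if its final value is at least $\bar\alpha\theta_j/w$, and otherwise retrace the run.

Let $j^*$ be the first index with $\theta_{j^*}\le w\,\OPT$. Then $j^*\le\lceil\epsilon^{-1}\ln(1/w)\rceil$ and $\theta_{j^*}\ge(1-\epsilon)w\,\OPT$. Run $j^*$ would end with value at least $\bar\alpha\,\OPT\ge\bar\alpha\theta_{j^*}/w$, so no lower floor is ever used. If an earlier run $j$ stops the procedure, its value is at least $\bar\alpha\theta_j/w>\bar\alpha\,\OPT$. \eop

\end{document}
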